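\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ci}{\mathcal C_\infty}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\sd}{\mathsf d}
\newcommand{\sk}{\mathsf k}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\textsc{Degenerate Diffusions on Continuum Percolation: Exceptional Starting Points and Global Flows}}
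\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
Abstract: Bazaes, Mielke and Mukherjee constructed degenerate diffusions on continuum percolation clusters which, from each fixed starting point, almost surely avoid the boundary. We ask whether the null set can be chosen independently of the starting point, that is, whether the equation generates a global flow. Consider the supercritical Boolean model, with scalar diffusivity equal to the $\beta$-th power of their truncated regularized distance to the boundary, $\beta\ge1$. In dimensions $d\ge3$ we prove that the flow is global if and only if $\beta\ge2$. Within this family it therefore fails exactly when a negative moment of the kind needed for their homogenization theorem is finite. In the plane it fails for $\beta<3/2$ and is global for $\beta\ge2$. The obstruction comes from reentrant corners.

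A second obstruction is created by curvature. For a smooth scalar diffusivity vanishing to exactly first order on the boundary of a smooth bounded domain, the flow is global when $d=2$. When $d\ge3$, the starting points that reach the boundary form a set of Hausdorff dimension exactly $d-1$, although any fixed regular curve almost surely misses this set. For $\beta=1$ the same dichotomy holds on the smooth faces of the Boolean cluster.
\end{quote}

\tableofcontents

\section{Introduction}

\subsection{Background}

The infinite cluster $\Ci$ of a supercritical Boolean model is a union of balls. Its boundary consists of spherical faces, which meet in reentrant edges and corners. A diffusion can be kept inside such a domain without any reflection, by letting its diffusion matrix $a$ vanish at the boundary. Bazaes, Mielke and Mukherjee \cite{BMMa} do this for the equation
\begin{equation}\label{sde0}
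\d X_t=\sigma(X_t)\,\d B_t+(\mathrm{div}\,a)(X_t)\,\d t,\qquad \sigma=\sqrt{2a},
\end{equation}
and for its controlled versions. Their assumption (A1) asks that $a$ be Lipschitz, vanish off the cluster, and be elliptic and sufficiently regular inside it. Their first main theorem \cite[Theorem 2.1]{BMMa} states that the solution started at a given $x\in\Ci$ almost surely never reaches $\partial\Ci$. An example \cite[Remark 3.2]{BMMa} shows that vanishing to an order below one is not enough.

The null set in this theorem depends on $x$. If that dependence could be removed, then \eqref{sde0} would have a solution in $\Ci$ that is jointly continuous in $(t,x)$, and one realization of the noise would move the whole cluster at once. We determine when this improvement is possible for the powers of the coefficient constructed in \cite{BMMa}, completely in dimensions $d\ge3$ and partly in the plane.

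The question is constrained from the other side. The homogenization theorem of the companion paper \cite{BMMb} requires the ellipticity of $a$ to have a finite negative moment of some order $\chi>1/2$, which limits how fast $a$ may vanish. For $d\ge3$ and the family we study, the two requirements turn out to be exactly complementary.

\subsection{Outline of the results}

We consider scalar coefficients $a=\phi I$, for which \eqref{sde0} reads
\begin{equation}\label{sde}
\d X_t=\sqrt{2\phi(X_t)}\,\d B_t+\nabla\phi(X_t)\,\d t .
\end{equation}
Let $\phi_1$ be the truncated regularized distance to $\partial\Ci$ from \cite[Corollary 3.7]{BMMa}, and let $\phi_\beta=\phi_1^\beta$. For every $\beta\ge1$ the matrix $\phi_\beta I$ satisfies (A1).

\begin{theorem}[Threshold for a global flow]
For the supercritical Boolean model in $d\ge3$ and $\beta\ge1$, the flow of $\phi_\beta$ is global if and only if $\beta\ge2$. In $d=2$ it is global for $\beta\ge2$ and is not global for $\beta<3/2$. See Theorem \ref{thm1}.
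\end{theorem}

The negative part is proved at the corners of the cluster. One might hope that rounding the corners would restore the flow for $\beta=1$. The next result shows that this depends on the dimension.

\begin{theorem}[Smooth domains]
Let $\phi$ be a smooth defining function of a bounded domain in $\R^d$. If $d=2$, the flow is global. If $d\ge3$, the set of starting points that reach the boundary almost surely has Hausdorff dimension $d-1$. See Theorem \ref{thm2}.
\end{theorem}

For instance, the equation $\d X=\sqrt{2(1-|X|^2)}\,\d B-2X\,\d t$ generates a global flow in the open unit disc, but not in the open unit ball of $\R^3$. Theorem \ref{thm3} transfers this dichotomy to the faces of the Boolean cluster.

\subsection{Continuum percolation and stochastic flows}\label{setting}

Throughout, $d\ge2$. We write $B_r(y)$ for an open ball, $B_r=B_r(0)$, and $\dim$ for Hausdorff dimension. For an open set $G$ we put $\sd(x)=\mathrm{dist}(x,\partial G)$.

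\subsubsection{The Boolean model and the coefficients}

Under $\P$, let $\omega$ be a Poisson point process in $\R^d$ of any supercritical intensity. Then $\bigcup_{c\in\omega}B_{1/2}(c)$ almost surely has a unique unbounded component $\Ci$. The measure $\P$ is ergodic under integer translations and satisfies the FKG inequality \cite{MR96}. We put $\P_0=\P(\cdot\mid 0\in\Ci)$. Statements that hold $\P$-almost surely also hold $\P_0$-almost surely.

Fix $0\le J\in C_c^\infty(B_1)$ with $J=1$ on $B_{1/2}$. On $G=\Ci$ define
\begin{equation}\label{rho}
\rho(x)=\frac{\int_G \sd(y)^{1-d}J\big(8(x-y)/\sd(y)\big)\,\d y}{\int_G \sd(y)^{-d}J\big(8(x-y)/\sd(y)\big)\,\d y}.
\end{equation}
By \cite[Lemma 3.6]{BMMa}, $\rho$ is smooth and
\begin{equation}\label{rhoest}
c\,\sd\le\rho\le C\sd,\qquad |\nabla\rho|\le C,\qquad |D^2\rho|\le C/\sd .
\end{equation}
Let $\theta:[0,\infty)\to[0,1]$ be smooth and positive on $(0,\infty)$, with $\theta(r)=r$ for $r\le1/2$ and $\theta(r)=1$ for $r\ge1$. We set $\phi_\beta=\theta(\rho)^\beta$ on $\Ci$ and $\phi_\beta=0$ elsewhere.

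\subsubsection{Maximal flows}

Let $B$ be a $d$-dimensional Brownian motion, independent of $\omega$, with law $P$, expectation $E$ and completed filtration $(\cF_t)$. Let $G\subset\R^d$ be open and let $\phi\in C^\infty(G)$ be positive. We use three standard facts; see \cite[Chapter 4]{Ku90}, and also \cite[Theorem 2.1]{Li94} for the first.

\begin{enumerate}[label=\textbf{(F\arabic*)}]
\item\label{F1} Equation \eqref{sde} has a maximal flow $X_t(x)$, defined for $x\in G$ and $t<T(x)$. Outside a single null set the following hold. The lifetime $T$ is lower semicontinuous, $X$ is jointly continuous, and $X_t$ is a diffeomorphism of $\{T>t\}$ onto an open subset of $G$. If $T(x)<\infty$, the trajectory of $x$ is not contained in a compact subset of $G$.

The flow $X_{t_0,t}$ started at a fixed time $t_0$ is independent of $\cF_{t_0}$, and $X_t=X_{t_0,t}\circ X_{t_0}$. If two coefficients agree on an open set, their flows agree, for all starting points, until exit from that set.

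\item\label{F2} An It\^o equation on $\R^d$ with globally Lipschitz coefficients generates a jointly continuous flow of homeomorphisms of $\R^d$.

\item\label{F3} Consider a Stratonovich equation on $\R^d$ whose vector fields are smooth, and bounded together with all derivatives. For fixed $t$ and $z$, the process $X_{t-r,t}^{-1}(z)$, $0\le r\le t$, solves the Stratonovich equation with the opposite vector fields, driven by $B_t-B_{t-r}$.
\end{enumerate}

The \emph{exceptional set} is $\cE=\{x\in G:T(x)<\infty\}$. The flow is \emph{global} if $\cE=\emptyset$ almost surely. This property is also called strong completeness. It is equivalent to the existence of a version of the solution that is continuous from $[0,\infty)\times G$ to $G$. For $y\in\partial G$ and $\delta>0$ let
\[
\cE(y,\delta)=\big\{x\in G:\ T(x)\le\delta\ \text{ and }\ X_t(x)\in\overline{B_\delta(y)}\ \text{ for all }t<T(x)\big\}.
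\]
Trajectories from this set are bounded. They therefore accumulate on $\partial G$ in finite time, and escape to infinity plays no role.

\section{Main results}

\subsection{The threshold on the Boolean cluster}

Put $\beta_d=2$ for $d\ge3$ and $\beta_2=3/2$.

\begin{theorem}\label{thm1}
For the supercritical Boolean model and $\P$-almost every $\omega$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Let $0\le\beta<\beta_d$, and let $\phi\in C^\infty(\Ci)$ satisfy $\phi\ge c\min(1,\sd)^\beta$ for some $c>0$. Then there is $y\in\partial\Ci$ such that, $P$-almost surely, $\cE(y,\delta)\ne\emptyset$ for every $\delta>0$. In particular, the flow of $\phi_\beta$ is not global for $1\le\beta<\beta_d$.
\item For $\beta\ge2$, the flow of $\phi_\beta$ is global and consists of homeomorphisms of $\Ci$ onto itself.
\end{enumerate}
\end{theorem}

The ellipticity of $\phi_\beta I$ at the origin is $\xi_\beta=\phi_\beta(0)$. By \cite[Theorem 2.4]{BMMa}, for $\chi>0$ the moment $\E_0[\sd(0)^{-\chi}]$ is finite exactly when $\chi<1$. By \eqref{rhoest}, $\E_0[\xi_\beta^{-\chi}]$ is then finite exactly when $\beta\chi<1$. This gives the following consequence.

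\begin{cor}\label{cor}
For the supercritical Boolean model, $d\ge3$ and $\beta\ge1$, exactly one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\E_0[\xi_\beta^{-\chi}]<\infty$ for some $\chi>1/2$, as required by Assumption (A2) of \cite{BMMb};
\item the flow of $\phi_\beta$ is global for $\P_0$-almost every $\omega$.
\end{enumerate}
\end{cor}

\begin{remark}
We do not decide the planar range $3/2\le\beta<2$. Corollary \ref{cor} concerns the family $\phi_\beta$, and we do not claim that the moment condition alone excludes a global flow for every coefficient. All our results concern scalar coefficients and the symmetric square root prescribed in \cite{BMMa}. They are consistent with \cite{BMMa,BMMb}, where the starting point is always fixed.
\end{remark}

\subsection{Smooth boundaries}

We now make the following assumption.
\begin{enumerate}[label=\textbf{(S)}]
\item\label{S} $\phi\in C^\infty(\R^d)$, the set $G=\{\phi>0\}$ is nonempty and bounded, and $\nabla\phi\ne0$ on $\partial G$.
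\end{enumerate}
A \emph{regular curve} is a $C^1$ map $\gamma:[0,1]\to G$ with nowhere vanishing derivative.

\begin{theorem}\label{thm2}
Assume \ref{S}. Almost surely, for every $x\in\cE$ the trajectory $X_t(x)$ converges to a point of $\partial G$ as $t\uparrow T(x)$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item Every fixed regular curve is almost surely disjoint from $\cE$.
\item If $d=2$, then $\cE=\emptyset$ almost surely.
\item If $d\ge3$, then $\dim\cE=d-1$ almost surely. If $\partial G$ has nonzero Gauss curvature at $y$, then almost surely $\dim\cE(y,\delta)=d-1$ for every $\delta>0$.
\end{enumerate}
\end{theorem}

Some curvature is needed in (iii). In the half-space with $\phi(x)=x_d$, the last coordinate is an autonomous, order-preserving one-dimensional flow. It avoids zero from all rational starting points, and hence from all starting points.

Call $y\in\partial\Ci$ a \emph{face point} if it belongs to exactly one of the closed balls $\overline{B_{1/2}(c)}$, $c\in\omega$. Let $\cE_{\rm face}$ be the set of $x\in\cE$ whose trajectory converges to a face point.

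\begin{theorem}\label{thm3}
For the supercritical Boolean model with $\phi=\phi_1$, almost surely $\cE_{\rm face}=\emptyset$ if $d=2$, and $\dim\cE_{\rm face}=d-1$ if $d\ge3$.
\end{theorem}

\subsection{Related literature and ideas of proof}

The basic example of an equation that is solvable from every point but has no global flow is Elworthy's $x+B_t$ in the punctured plane; see \cite{Li94,LS11}. Li \cite{Li94} studied strong $p$-completeness and gave sufficient conditions in terms of the derivative flow. In her terminology, Theorem \ref{thm2}(i) is a statement of strong $1$-completeness. Scheutzow and Schulze \cite{SS17} gave sufficient conditions of monotonicity type. Li and Scheutzow \cite{LS11} constructed a counterexample with bounded smooth coefficients that oscillate rapidly at infinity, and Chemnitz, Engel and Scheutzow \cite{CES26} recently obtained counterexamples from strong shear.

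Closer to our question is the work of Lee, Mueller and Neuman \cite{LMN20}, on whether a Brownian flow with radial repulsion hits the origin. Equations with square-root degeneracy in a ball or a smooth domain were studied by Swart \cite{Sw02} and DeBlassie \cite{De04}, from the point of view of pathwise uniqueness. To our knowledge, the threshold in Theorem \ref{thm1} and the dichotomy and dimension in Theorem \ref{thm2} are new. Theorem \ref{thm1}(ii) by itself is a routine consequence of Lipschitz continuity; compare \cite{Ly19}.

The proof of Theorem \ref{thm1}(i) starts from the observation that the inverse flow of \eqref{sde} moves each point as a time-changed Brownian motion. From distance $r$ of a corner with harmonic exponent $\kappa$, this motion escapes with probability about $r^\kappa$. One attempt takes time about $r^{2-\beta}$. Thus some attempt should succeed if $\kappa<2-\beta$, and a second moment estimate confirms this. For constant $\phi$ in the plane, this is the threshold for one-sided cone points of Brownian motion, due to Burdzy \cite{Bu85} and Shimura \cite{Sh85}. The analytic step is a boundary Harnack inequality with a right-hand side, of the kind studied by Allen and Shahgholian \cite{AS19}; we derive what we need from the classical inequality. The Boolean model then supplies corners with $\kappa$ arbitrarily close to $2-\beta_d$.

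On a smooth boundary with $\beta=1$ this count is critical. There $\sqrt\phi$ behaves like a two-dimensional Bessel process driven by the normal component of $B$. Curvature makes the driving noises of nearby points slightly different. The picture is modelled on exceptional times in dynamical percolation \cite{HPS97}, with the normal direction in the role of time. We show that the events that $x$ and $x'$ come very close to the boundary have correlation ratio at most $C/|x-x'|$, which gives $\dim\cE\ge d-1$ for $d\ge3$. For the converse we follow a weighted length of an evolving curve, an idea taken from \cite{Li94}. Here that length only bounds the hitting probability, and an additional martingale argument shows that the probability is zero.

\section{Proof of Theorem \ref{thm1}}

\subsection{The inverse flow}

Let $G$ be open, let $\phi\in C^\infty(G)$ be positive, and let $D\subset G$ be bounded and open. For a Borel set $A$, let $X^D_t(A)$ be the set of points $X_t(x)$ such that $x\in A$, $T(x)>t$, and the trajectory of $x$ stays in $D$ during $[0,t]$. Define $X^D_{t_0,t}$ in the same way. Let $W$ be a Brownian motion started at $z$ under $P_z$, with exit times $\tau_D$, and put
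\[
u_A(z)=E_z\int_0^{\tau_D}\frac{\one_A(W_t)}{2\phi(W_t)}\,\d t .
\]

\begin{lemma}\label{dual}
Let $Q_t$ be the semigroup of the diffusion with generator $\phi\Delta$, killed on leaving $D$. For $z\in D$,
\[
P\big(z\in X^D_t(A)\big)=Q_t\one_A(z),\qquad \int_0^\infty Q_t\one_A(z)\,\d t=u_A(z).
\]
\end{lemma}

\begin{proof}
Exhaust $D$ by increasing open sets $D_n$ with compact closure in $D$. By monotone convergence it suffices to prove the first identity for $D_n$. We may then modify $\phi$ outside $D_n$ so that it is smooth and positive on $\R^d$ and constant near infinity.

Put $s=\sqrt{2\phi}$. Since $s\nabla s=\nabla\phi$, the Stratonovich form of \eqref{sde} is $\d X=s\circ\d B+\frac12\nabla\phi\,\d t$. By \ref{F3}, the process $\hat X_r=X^{-1}_{t-r,t}(z)$ solves
\[
\d\hat X=s(\hat X)\circ\d\hat B-\tfrac12\nabla\phi(\hat X)\,\d r=s(\hat X)\,\d\hat B,\qquad \hat B_r=B_{t-r}-B_t .
\]
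Its generator is $\phi\Delta$. The event $z\in X_t^{D_n}(A)$ says that $\hat X$ stays in $D_n$ and ends in $A$. This proves the first identity. The second holds because $\hat X$ is a Brownian motion run at speed $2\phi$.
\end{proof}

\begin{lemma}\label{second}
Suppose that $u_D$ is bounded and put $t_*=4\|u_D\|_\infty$. If $K$ is compact, $z\in D$ and $u_D(z)\le2u_K(z)$, then
\[
P\big(z\in X^D_t(K)\text{ for some }t\le t_*\big)\ge\tfrac18 .
\]
\end{lemma}

\begin{proof}
Let $\Theta=\int_0^{t_*}\one\{z\in X^D_t(K)\}\,\d t$. By the semigroup property,
\[
\int_0^\infty t\,Q_t\one_D\,\d t=\int_0^\infty Q_tu_D\,\d t\le\|u_D\|_\infty u_D .
\]
Hence $\int_{t_*}^\infty Q_t\one_K(z)\,\d t\le u_D(z)/4$, and so $E\Theta\ge u_D(z)/4$.

For $t<t'$, the event $\{z\in X^D_{t'}(K)\}$ is contained in $\{z\in X^D_{t,t'}(D)\}$. The latter is independent of $\cF_t$ and has probability $Q_{t'-t}\one_D(z)$. Therefore $E\Theta^2\le2u_D(z)E\Theta$, and $P(\Theta>0)\ge(E\Theta)^2/E\Theta^2\ge1/8$.
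\end{proof}

\subsection{Corner estimates}

For $0<\vartheta<\pi$, let $\Lambda_\vartheta$ be the open cone of nonzero vectors making an angle less than $\vartheta$ with $e_d$. It carries a positive harmonic function which vanishes on its boundary and is homogeneous of some degree $\kappa(\vartheta)>0$. Here $\kappa(\kappa+d-2)$ is the first Dirichlet eigenvalue of $\Lambda_\vartheta\cap S^{d-1}$. For $d=2$ we have $\kappa=\pi/(2\vartheta)$. For $d\ge3$ the eigenvalue tends to zero as $\vartheta\uparrow\pi$, because a point of $S^{d-1}$ has zero capacity. Thus
\begin{equation}\label{kappa}
\lim_{\vartheta\uparrow\pi}\kappa(\vartheta)=2-\beta_d .
\end{equation}

\begin{definition}
A point $y\in\partial G$ is a \emph{$\vartheta$-corner} if, after translating $y$ to $0$, there are $\delta_0>0$ and a Lipschitz function $f$ such that
\[
G\cap B_{\delta_0}=\{x_d>f(x_1,\dots,x_{d-1})\}\cap B_{\delta_0},\qquad \overline{\Lambda_\vartheta}\cap B_{\delta_0}\subset G\cup\{0\}.
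\]
\end{definition}

We use the scale-invariant boundary Harnack principle of Ancona, Dahlberg and Wu \cite[Section III.1]{Ba95} in the following form. There are $M\ge2$ and $C$, depending only on $d$ and the Lipschitz constant of $f$, with this property. If $r\le\delta_0$, and $g_1,g_2\ge0$ are harmonic in $G\cap B_r$, vanish continuously on $\partial G\cap B_r$, and $g_2(re_d/M)>0$, then
\begin{equation}\label{bhp}
g_1\le C\,\frac{g_1(re_d/M)}{g_2(re_d/M)}\,g_2\qquad\text{on }G\cap B_{r/M}.
\end{equation}

\begin{lemma}\label{corner}
Let $y$ be a $\vartheta$-corner of $G$. Suppose that $\phi\ge c\,\sd^\beta$ near $y$, where $0\le\beta<2-\kappa(\vartheta)$. Then almost surely $\cE(y,\delta)\neq\emptyset$ for every $\delta>0$.
\end{lemma}

\begin{proof}
Take $y=0$, write $\kappa=\kappa(\vartheta)$, and let $D=G\cap B_\delta$ with $\delta$ small.

\emph{Step 1: time spent near the boundary.} Let $r\le\delta$. If $z\in D$ and $\sd(z)\le r$, the complement of $G$ contains a ball of radius $cr$ inside $B_{2r}(z)$. Hence $P_z(\tau_D\le r^2)\ge c$. By the strong Markov property, from any starting point, $W$ spends expected time at most $Cr^2$ in $\{\sd\le r\}$ before $\tau_D$. Summing over dyadic layers gives
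\begin{equation}\label{layer}
\|u_{\{\sd\le r\}}\|_\infty\le Cr^{2-\beta},\qquad\text{and in particular}\qquad t_*=4\|u_D\|_\infty\le C\delta^{2-\beta}.
\end{equation}
These constants do not depend on $\delta$.

\emph{Step 2: choice of $K$.} In this step constants may depend on $\delta$. Let $K_0\subset D\setminus\overline{B_{\delta/2}}$ be a small closed ball centred at $\frac34\delta e_d$, and let $g=u_{K_0}$. Then $g$ is harmonic in $G\cap B_{\delta/2}$ and vanishes continuously on $\partial G\cap B_{\delta/2}$. It is positive on the connected set $(\overline{\Lambda_\vartheta}\cap B_\delta)\setminus\{0\}$. Comparison with the homogeneous harmonic function in $\Lambda_\vartheta\cap B_{\delta/4}$ gives $g(re_d)\ge cr^\kappa$ for $r\le\delta/4$. It follows that
\begin{equation}\label{escape}
P_z(\tau_{B_r}<\tau_D)\le Cr^{-\kappa}g(z)\qquad\text{for }z=r'e_d,\quad 0<r'\le r\le\delta/4 .
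\end{equation}
Indeed, for $r'<r/M$ this is \eqref{bhp}. For $r'\ge r/M$ the right side is at least one if $C$ is large.

Put $r_j=2^{-j}\delta$ and $z_k=r_ke_d$, $k\ge2$. Cut the Brownian path from $z_k$ at its exit times from $B_{r_j}$, $2\le j\le k$. On the piece that starts at $\tau_{B_{r_j}}$ we have $\sd\le4r_j$. By \eqref{layer}, \eqref{escape} and the strong Markov property,
\[
u_{\{\sd\le\eps\}}(z_k)\le Cg(z_k)\sum_{j\ge2}r_j^{-\kappa}\min(4r_j,\eps)^{2-\beta}.
\]
Since $\kappa<2-\beta$, the sum tends to zero with $\eps$. Choose $\eps$ so small that the right side is at most $g(z_k)$ for all $k$, and that the compact set $K=\{x\in\overline D:\sd(x)\ge\eps\}\subset G$ contains $K_0$. Then $u_D(z_k)\le u_K(z_k)+g(z_k)\le2u_K(z_k)$ for every $k$.

\emph{Step 3: conclusion.} By Lemma \ref{second}, on an event in $\cF_{t_*}$ of probability at least $1/8$, the following holds for infinitely many $k$. There are $x_k\in K$ and $t_k\le t_*$ such that the trajectory of $x_k$ stays in $D$ up to time $t_k$ and $X_{t_k}(x_k)=z_k$.

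Along a subsequence, $x_k\to x\in K$ and $t_k\to t$. If $T(x)>t$, continuity would give $X_t(x)=0\notin G$. Thus $T(x)\le t_*$, and by continuity the trajectory of $x$ stays in $\overline{B_\delta}$. So $\cE(0,\delta\vee t_*)\ne\emptyset$ on this event.

Finally let $\delta\to0$ along a sequence, so that $t_*\to0$. The upper limit of the corresponding events has probability at least $1/8$. By Blumenthal's zero-one law it has probability one.
\end{proof}

\subsection{Corners of the Boolean cluster}

\begin{lemma}\label{boolean}
For each $\vartheta\in(\pi/2,\pi)$, the cluster $\Ci$ has a $\vartheta$-corner $\P$-almost surely.
\end{lemma}

\begin{proof}
Let $w_1,\dots,w_d$ be the vertices of a regular simplex inscribed in the unit sphere of $e_d^\perp$. Then $\max_iw_i\cdot x'\ge|x'|/(d-1)$ for $x'\in e_d^\perp$. For small $\iota>0$ put $n_i=(\cos\iota)w_i+(\sin\iota)e_d$. These unit vectors are linearly independent, $n_i\cdot e_d>0$, and
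\[
\max_in_i\cdot x\ge\frac{\cos\iota}{d-1}|x'|+x_d\sin\iota>0\qquad\text{for }x=(x',x_d)\in\overline{\Lambda_\vartheta}\cap S^{d-1}.
\]
The last inequality holds for small $\iota$ because $|x'|\ge\sin\vartheta$ when $x_d<0$.

Near $0$, each ball $B_{1/2}(n_i/2)=\{n_i\cdot x>|x|^2\}$ is the region above a smooth graph. Their union is the region above the minimum of these graphs, and has a $\vartheta$-corner at $0$. If the centres are moved slightly, then by the implicit function theorem the spheres still meet at a point near $0$, with nearly the same normals. That point is again a $\vartheta$-corner.

It remains to attach this configuration to $\Ci$. Let $A=\{3/5<|x|<L\}$ and consider three events:
\begin{enumerate}[label=(\arabic*)]
\item the balls centred in $\omega\setminus\overline{B_{3/5}}$ have an unbounded component with a centre in $A$;
\item the balls centred in $\omega\cap A$ cover $A$;
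\item $\omega\cap\overline{B_{3/5}}$ consists of exactly $d$ points, one sufficiently close to each $n_i/2$.
\end{enumerate}
Deleting finitely many vertices from an infinite, connected, locally finite graph leaves an infinite component. So (1) has positive probability for large $L$. Events (2) and (3) also have positive probability. The first two events are increasing, and the third is independent of them. By FKG, the intersection has positive probability.

On the intersection, the connected set $A$ lies in $\Ci$, and so do the $d$ inner balls, since they meet $A$. No other ball meets $B_{1/10}$. Hence $\Ci$ has a $\vartheta$-corner. By ergodicity, some translate of this event occurs almost surely.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm1}}

Apply Lemma \ref{boolean} along a sequence $\vartheta\uparrow\pi$. By \eqref{kappa}, almost surely there is, for every $\beta<\beta_d$, a $\vartheta$-corner with $\kappa(\vartheta)<2-\beta$. Lemma \ref{corner} gives (i).

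Let $\beta\ge2$. By \eqref{rhoest}, both $\sqrt{2\phi_\beta}$ and $\nabla\phi_\beta$ have bounded derivatives in $\Ci$ and are $O(\sd)$. Their extensions by zero are therefore Lipschitz on $\R^d$, and \ref{F2} applies. Each fixed point of $\R^d\setminus\Ci$ gives a constant solution. By continuity and separability, almost surely the flow fixes all these points at all times. A homeomorphism of $\R^d$ that fixes $\R^d\setminus\Ci$ pointwise maps $\Ci$ onto itself. This proves (ii). \qed

\section{Proof of Theorem \ref{thm2}}

We assume \ref{S} throughout this section. For an It\^o process $F$ we write
\[
\d F=\cL F\,\d t+\cD F\cdot\d B,\qquad \Gamma(F_1,F_2)=\cD F_1\cdot\cD F_2 .
\]
Thus $\cL(F_1F_2)=F_1\cL F_2+F_2\cL F_1+\Gamma(F_1,F_2)$ and $\cL f(F)=f'(F)\cL F+\frac12f''(F)\Gamma(F,F)$. If $F=(F_1^2+F_2^2)^{1/2}>0$, then
\begin{equation}\label{norm}
\cD F=\frac{F_1\cD F_1+F_2\cD F_2}{F},\qquad
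\cL F=\frac{F_1\cL F_1+F_2\cL F_2}{F}+\frac{|F_2\cD F_1-F_1\cD F_2|^2}{2F^3}.
\end{equation}

\subsection{Extension up to the boundary}

Put $s=\sqrt{2\phi}$ and $v=\nabla\phi$. Along a solution,
\begin{equation}\label{logphi}
\d\log\phi=\frac2s\,v\cdot\d B+\Delta\phi\,\d t,\qquad
\d s=v\cdot\d B+\Big(\frac{|v|^2}{2s}+\frac s2\Delta\phi\Big)\d t .
\end{equation}
Choose a positive function $\sk\in C^\infty(\overline G)$ equal to $1/|v|$ near $\partial G$, and set $R=s\sk$. By \eqref{logphi} and the product rule,
\begin{equation}\label{system}
\begin{gathered}
\d X=\frac{R}{\sk(X)}\,\d B+v(X)\,\d t,\qquad
\d R=e(X)\cdot\d B+\Big(\frac1{2R}+R\,b(X)\Big)\d t,\\
\d\log R=\frac{e(X)}R\cdot\d B+b_0(X)\,\d t .
\end{gathered}
\end{equation}
Here $e=\sk v+2\phi\nabla\sk$, and $e,b,b_0$ are smooth on $\overline G$. For $b$ this uses that $\sk^2|v|^2-1$ vanishes near the boundary. On $\partial G$, the vector $e$ is the inner unit normal.

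\begin{lemma}\label{extend}
For each $x$, $T(x)=\infty$ almost surely. Almost surely, the maximal flow extends to a continuous map $X:[0,\infty)\times G\to\overline G$, and for every $x$ the lifetime $T(x)$ is the first time at which $X_t(x)\in\partial G$.
\end{lemma}

\begin{proof}
The martingale part of $\log\phi(X)$ is bounded above on bounded time intervals. It therefore has a finite limit at $T(x)\wedge t$. So $\phi(X)$ stays away from zero on this interval, and $T(x)=\infty$ almost surely.

In the system for $(X,R)$, the term $1/(2R)$ is decreasing in $R$, and all other coefficients are Lipschitz on the bounded range of $(X,R)$. Hence the squared distance $H$ between two solutions satisfies $\cL H\le CH$ and $|\cD H|\le CH$. The Burkholder and Gronwall inequalities give $E\sup_{t\le t_0}H_t^p\le C_{p,t_0}H_0^p$ for all $p\ge2$.

Since $R$ is locally Lipschitz in $G$, Kolmogorov's criterion gives a jointly continuous version with values in $\overline G$. It agrees with the maximal flow at rational points, and hence on $\{t<T(x)\}$. The last assertion follows from \ref{F1}.
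\end{proof}

This proves the first assertion of Theorem \ref{thm2}. From now on $X$ denotes the continuous extension.

\subsection{A fixed curve does not reach the boundary}\label{curves}

Fix $y\in\partial G$. Let $\delta$ be so small that $R\le1$ and $|e|\ge1/2$ in $G\cap B_\delta(y)$, and let $\gamma$ be a regular curve in this set. Put $T_\gamma=\min_uT(\gamma(u))$. Let $\tau$ be the first time at which some point $X_t(\gamma(u))$ leaves $B_\delta(y)$, capped at $1$. For $t<\tau\wedge T_\gamma$ and $u\in[0,1]$, define along $X_t(\gamma(u))$
\[
N=\big(|\partial_uX|^2+(\partial_uR)^2\big)^{1/2}>0,\qquad V=\partial_u\log R,\qquad S=(V^2+N^2)^{1/2}.
\]
For $0<\eps\le1$ and a constant $K\ge1$, put
\[
\psi_\eps=\frac{1-R^\eps}{\eps}+K(2-R),\qquad \psi_0=\log\frac1R+K(2-R).
\]

\begin{lemma}\label{length}
There are $K,C_1,C_2,\delta>0$, independent of $\gamma$ and of $\eps\in[0,1]$, such that $F_\eps=\eps R^\eps S+8C_1\psi_\eps N$ satisfies
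\begin{equation}\label{Feps}
F_\eps\ge|\partial_uR^\eps|,\qquad \cL F_\eps\le C_2F_\eps,\qquad |\cD F_0|\le-3\,\cD F_0\cdot e(y).
\end{equation}
\end{lemma}

\begin{proof}
The first bound holds because $\partial_uR^\eps=\eps R^\eps V$. Differentiate \eqref{system} in $u$. The singular drift of $R$ contributes $-(\partial_uR)^2/(2R^2N)\le0$ to $\cL N$. Therefore
\[
\cL N\le CN,\qquad |\cD N|\le CN,\qquad \cL V=O(N),\qquad \cD V=-\frac VR\,e+O\Big(\frac NR\Big).
\]
By \eqref{norm} and $0\le S-V^2/S\le N$,
\[
\cL S\le\frac{CN}{R^2},\qquad \cD S=-\frac SR\,e+O\Big(\frac NR\Big).
\]
Also $\cD R^\eps=\eps R^{\eps-1}e$ and $\cL R^\eps=\eps b_0R^\eps+\frac12\eps^2|e|^2R^{\eps-2}$. Since $\eps^2/2-\eps\le0$, the product rule gives, for some $C_1$,
\begin{equation}\label{part1}
\cL(R^\eps S)\le CR^\eps S+C_1R^{\eps-2}N .
\end{equation}
Next, for all $\eps\in[0,1]$,
\[
\cD\psi_\eps=-(R^{\eps-1}+K)e,\qquad \cL\psi_\eps\le-\frac\eps8R^{\eps-2}-\frac K{2R}+CK .
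\]
Hence $\Gamma(\psi_\eps,N)\le C(R^{-1}+K)N$, with $C$ independent of $K$. Fix $K$ so large that $K/(2R)$ absorbs $C/R$. As $\psi_\eps\ge K$, we obtain
\begin{equation}\label{part2}
\cL(\psi_\eps N)\le C\psi_\eps N-\frac\eps8R^{\eps-2}N .
\end{equation}
Adding $\eps$ times \eqref{part1} to $8C_1$ times \eqref{part2} proves the second bound.

Finally, $\cD F_0=-8C_1\frac NR\big(e+O(R\psi_0)\big)$, and $R\psi_0\to0$ as $R\to0$. After decreasing $\delta$, the vector in parentheses is within $1/2$ of the unit vector $e(y)$. This gives the third bound.
\end{proof}

\begin{lemma}\label{local}
With this choice of $\delta$, $P(T_\gamma<\tau)=0$.
\end{lemma}

\begin{proof}
Let $\sigma_k=\tau\wedge\inf\{t:\min_uR_t(u)\le1/k\}$, so that $\sigma_k\uparrow\sigma_\infty=\tau\wedge T_\gamma$. Up to time $\sigma_k$ the curve is moved by a flow with smooth compactly supported coefficients, whose derivative has all moments. This justifies the uses of Fubini's theorem, ordinary and stochastic, below. For a closed dyadic interval $I\subset[0,1]$, set
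\[
M^I_t=\mathrm e^{-C_2t}\int_IF_0(t,u)\,\d u,\qquad
A_I=\{T_\gamma<\tau,\ R_{T_\gamma}(u)=0\text{ for some }u\in I\}.
\]

\emph{Step 1: on $A_I$, the process $M^I$ reaches a fixed level.} By \eqref{Feps}, for $l\ge k$ and $\eps>0$,
\[
E\Big[\int_I|\partial_uR^\eps_{\sigma_l}|\,\d u\ \Big|\ \cF_{\sigma_k}\Big]\le\mathrm e^{C_2}\int_IF_\eps(\sigma_k,u)\,\d u .
\]
Fix $u_0\in I$. The integral on the left is at least $R^\eps_{\sigma_l}(u_0)-\min_IR^\eps_{\sigma_l}$, which on $A_I$ tends to $R_{\sigma_\infty}^\eps(u_0)$ as $l\to\infty$. By Lemma \ref{extend}, $R_{\sigma_\infty}(u_0)>0$ almost surely. Apply Fatou's lemma as $l\to\infty$, and then let $\eps\downarrow0$. This gives
\[
P(A_I\mid\cF_{\sigma_k})\le C_3M^I_{\sigma_k},\qquad C_3=\mathrm e^{2C_2}.
\]
By continuity of the extended flow, $A_I$ belongs to $\bigvee_k\cF_{\sigma_k}$. So the left side tends to $\one_{A_I}$, by L\'evy's zero-one law. Consequently
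\begin{equation}\label{big}
\sup_{t<\sigma_\infty}M^I_t\ge1/C_3\qquad\text{almost surely on }A_I .
\end{equation}

\emph{Step 2: $M^I$ is uniformly small for short intervals.} Put
\[
h_t(u)=\mathrm e^{-C_2t}\cD F_0(t,u),\qquad H^I_t=\int_Ih_t(u)\,\d u,\qquad Z^I_t=\int_0^tH^I\cdot\d B .
\]
By \eqref{Feps}, $0\le M_t^I\le M^I_0+Z^I_t$ for $t<\sigma_\infty$. In particular, the local martingale $Z^{[0,1]}$ is bounded below. Its quadratic variation on $[0,\sigma_\infty)$ is therefore finite. The third bound in \eqref{Feps} excludes cancellation in $H^{[0,1]}$, and gives
\[
\int_0^{\sigma_\infty}\Big(\int_0^1|h_t(u)|\,\d u\Big)^2\d t\le9\int_0^{\sigma_\infty}|H_t^{[0,1]}|^2\,\d t<\infty .
\]
Let $\mathcal I_j$ be the family of dyadic intervals of length $2^{-j}$. For each $t<\sigma_\infty$,
\[
\sum_{I\in\mathcal I_j}|H^I_t|^2\le\Big(\max_{I\in\mathcal I_j}\int_I|h_t|\Big)\int_0^1|h_t|\longrightarrow0\qquad(j\to\infty).
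\]
By dominated convergence, $\Sigma_j=\sum_{I\in\mathcal I_j}\langle Z^I\rangle_{\sigma_\infty}\to0$ almost surely. Stop when the sum of the brackets reaches $\eta>0$, and apply Doob's inequality to each $Z^I$. For any $c>0$ this gives
\[
P\Big(\max_{I\in\mathcal I_j}\sup_{t<\sigma_\infty}|Z^I_t|>c\Big)\le P(\Sigma_j\ge\eta)+\eta/c^2 .
\]
Since also $\max_{I\in\mathcal I_j}M^I_0\to0$, we conclude that $\max_{I\in\mathcal I_j}\sup_{t<\sigma_\infty}M^I_t\to0$ in probability. But $\{T_\gamma<\tau\}=\bigcup_{I\in\mathcal I_j}A_I$ for every $j$. By \eqref{big}, this event is null.
\end{proof}

\subsection{Two-point estimates}\label{twopoint}

In this subsection and the next, $d\ge3$, and $y\in\partial G$ is a point of nonzero Gauss curvature. Near $y$ put $\mathbf n=v/|v|$. The smooth map $x\mapsto(\mathbf n,R^2)=(\mathbf n,2\phi/|v|^2)$ has injective differential at $y$. Indeed, a vector in its kernel is tangent to $\partial G$ and is annihilated by the shape operator. We may therefore fix $\delta\le1/2$, as small as we please, such that on $G\cap\overline{B_\delta(y)}$ we have $\sk=1/|v|$ and
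\begin{equation}\label{gauss}
|x-x'|\le C\big(|\mathbf n(x)-\mathbf n(x')|+|R(x)^2-R(x')^2|\big).
\end{equation}
For small $\eps>0$ let
\[
U_\eps=B_\delta(y)\cap\{0<\phi<\eps\},\qquad K_\eps=\overline{B_{\delta/2}(y)}\cap\{\eps/4\le\phi\le\eps/2\},\qquad \ell=\log(\eps/\phi).
\]
Constants may depend on $\delta$, but not on $\eps$.

Consider two solutions $X,X'$ started at distinct points of $K_\eps$. They never meet, by \ref{F1}. Let $\tau$ be the first time at which one of them leaves $U_\eps$, capped at $1$. A prime denotes evaluation at $X'$. Up to time $\tau$, put
\[
r=|X-X'|,\quad w=\phi-\phi',\quad m=\phi+\phi',\quad q=\frac{(s-s')^2}{r^2},\quad \lambda=\log\frac{2\eps}{m}\ge0 .
\]
Our aim is to bound $E\int_0^\tau(ss')^{-1}\d t$. We first show that the two points rarely come much closer than they started, even when this event is weighted by $\lambda$.

\begin{lemma}\label{separate}
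Let $r_0$ be the initial value of $r$, and let $\sigma_j=\inf\{t:r_t\le2^{-j}r_0\}$ for $j\ge0$. Then
\[
E\big[1+\lambda_{\sigma_j};\ \sigma_j<\tau\big]\le C2^{-3j/2}.
\]
\end{lemma}

\begin{proof}
We construct a Lyapunov function comparable to $(1+\lambda)r^{-3/2}$. Correction terms are needed because $|x|^{-3/2}$ is not superharmonic in $\R^3$.

\emph{Step 1: basic identities.} From $(s-s')(s+s')=2w$ we get
\[
|w|\le\min(m,Cr),\qquad w^2/m\le qr^2\le2w^2/m,\qquad mq\le C .
\]
With $z=X-X'$ we have $\d z=(s-s')\,\d B+O(r)\,\d t$, and
\[
\cD r=(s-s')z/r,\qquad \cD w=sv-s'v',\qquad \cD m=sv+s'v' .
\]
By Taylor's formula, $z\cdot v$ and $z\cdot v'$ both equal $w+O(r^2)$. It follows that, for each fixed real $p$,
\begin{equation}\label{table}
\begin{aligned}
\cL r^{-p}&=\big(\tfrac12p(p+2-d)q+O(1)\big)r^{-p}, & \Gamma(r,r)&=qr^2,\\
\cL w&=O(r), & \Gamma(w,r)&=qwr+O(|w|r),\\
\cL m&=|v|^2+|v'|^2+O(m), & \Gamma(m,r)&=2w^2/r+O(|w|r),\\
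\Gamma(m,m)&\le2m(|v|^2+|v'|^2), & \Gamma(m,w)&=2|v|^2w+O(mr).
\end{aligned}
\end{equation}
Since $\cD w=(s-s')v+O(r\sqrt m)$, we also have
\begin{equation}\label{ww}
cqr^2-Cr^2\le\Gamma(w,w)\le C(w^2/m+mr^2).
\end{equation}

\emph{Step 2: a smooth substitute for $|w|$.} Let $g=mr$ and $h=(w^2+g^2)^{1/2}$, so that $|w|\le h\le Cr$. By \eqref{table} and $mq\le C$,
\[
\cL g=O(r),\qquad |\cD g|\le Cr\sqrt m,\qquad \Gamma(g,r)=qgr+O(r^2).
\]
By \eqref{ww}, $|\cD w|\le Ch/\sqrt m$. Hence $|g\cD w-w\cD g|\le Chr\sqrt m$, and \eqref{norm} gives
\[
\cL h\le Cr+Cmr^2/h\le Cr,\qquad \Gamma(h,r)=qhr+O(r^2).
\]
The product rule now yields
\[
\cL(hr^{-p})\le\tfrac12p(p-d)\,qhr^{-p}+Cr^{1-p}.
\]
For $p=5/2$ and $d\ge3$, the coefficient $\frac12p(p-d)$ is at most $-5/8$.

\emph{Step 3: the unweighted function.} By Steps 1 and 2, and since $w^2\le Chr$,
\begin{align*}
r^{3/2}\,\cL(r^{-3/2})&\le C+Cq,\\
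r^{3/2}\,\cL(-w^2r^{-7/2})&\le C-cq+Cqh/r,\\
r^{3/2}\,\cL(hr^{-5/2})&\le C-\tfrac58\,qh/r .
\end{align*}
The term $-cq$ comes from the lower bound in \eqref{ww}. Define
\[
\Phi=r^{-3/2}-K_1w^2r^{-7/2}+K_2hr^{-5/2}.
\]
Choosing first $K_1$ and then $K_2$ large, we obtain
\begin{equation}\label{Phi}
r^{-3/2}\le\Phi\le Cr^{-3/2},\qquad \cL\Phi\le(C-q)r^{-3/2}.
\end{equation}

\emph{Step 4: the weight.} By \eqref{table}, $\cL\lambda=-\cL m/m+\Gamma(m,m)/(2m^2)\le C$. Since $\cD\lambda=-\cD m/m$,
\[
\Gamma(\lambda,r)=-\frac{2w^2}{mr}+O(r),\qquad w\,\Gamma(\lambda,w)=-\frac{2|v|^2w^2}{m}+O(|w|r).
\]
Thus $|\Gamma(\lambda,r)|\le C(1+q)r$ and $|w\Gamma(\lambda,w)|\le C(1+q)r^2$. The leading terms are nonpositive, so also
\[
\Gamma(\lambda,g)=m\Gamma(\lambda,r)-\frac rm\Gamma(m,m)\le Cr,\qquad
\Gamma(\lambda,h)=\frac{w\Gamma(\lambda,w)+g\Gamma(\lambda,g)}h\le Cr .
\]
As $K_2>0$, these bounds give $\Gamma(\lambda,\Phi)\le C(1+q)r^{-3/2}$. For $\Psi=(\lambda+K_3)\Phi$ with $K_3$ large, \eqref{Phi} therefore implies
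\[
\cL\Psi\le\big[(\lambda+K_3)(C-q)+C(1+q)\big]r^{-3/2}\le C\Psi .
\]
So $\mathrm e^{-Ct}\Psi_t$, stopped at $\tau$, is a nonnegative supermartingale. Initially $\lambda\le\log4$, so $\Psi_0\le Cr_0^{-3/2}$. Optional stopping at $\sigma_j$ proves the lemma.
\end{proof}

The next lemma is where curvature is used.

\begin{lemma}\label{covariance}
We have $\displaystyle E\int_0^\tau\frac{\d t}{s_ts'_t}\le\frac C{r_0}$.
\end{lemma}

\begin{proof}
Let $Z=\ell-\ell'$ and $Y=\frac12\log(R'/R)$. By \eqref{logphi},
\[
\Gamma(Z,Z)=4\Big|\frac{\mathbf n}R-\frac{\mathbf n'}{R'}\Big|^2=\frac4{RR'}\big(4\sinh^2Y+|\mathbf n-\mathbf n'|^2\big).
\]
By \eqref{gauss}, $r\le C(|\mathbf n-\mathbf n'|+|Y|)$. Moreover $Z=4Y+O(r)$, and $r\le1$. Hence
\begin{equation}\label{ZZ}
\Gamma(Z,Z)\ge c\,\frac{r^2+Z^2+Z^4}{ss'} .
\end{equation}
For $0<\eta\le1$, let $f$ be the even function with $f(0)=0$ and $f''(t)=c_\eta/(\eta^2+t^2+t^4)$, normalized by $\int_\R f''=2$. Then $c\eta\le c_\eta\le C\eta$ and $|f'|\le1$. Also
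\[
0\le|t|-f(t)\le\int_0^\infty uf''(u)\,\d u\le C\eta\log(2/\eta)\le C .
\]
Since $0\le\min(\ell,\ell')\le\lambda$, the process $F=\ell+\ell'-f(Z)$ satisfies $0\le F\le2\lambda+C$. The drifts of $\ell$ and $\ell'$ are bounded. So \eqref{ZZ} gives
\[
\cL F\le C-\tfrac12f''(Z)\Gamma(Z,Z)\le C-\frac{c\eta}{ss'}\qquad\text{whenever }r\ge\eta .
\]
Apply this between $\sigma_j\wedge\tau$ and $\sigma_{j+1}\wedge\tau$, with $\eta=2^{-j-1}r_0$. After localization, $F\ge0$ and Lemma \ref{separate} give
\[
E\int_{\sigma_j\wedge\tau}^{\sigma_{j+1}\wedge\tau}\frac{\d t}{ss'}\le\frac{C2^j}{r_0}\,E\big[1+\lambda_{\sigma_j};\ \sigma_j<\tau\big]\le\frac{C2^{-j/2}}{r_0}.
\]
These intervals cover $[0,\tau]$, because $r$ is continuous and positive. Summing over $j\ge0$ completes the proof.
\end{proof}

\subsection{The lower bound on the dimension}

For $x\in K_\eps$ and $n\ge2$, let $\tau_n(x)$ be the first time at which $X_t(x)$ leaves $U_\eps$ or $\ell(X_t(x))=n$, capped at $\sqrt\eps$. Put
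\[
\cE_n=\{x\in K_\eps:\ \ell(X_{\tau_n(x)}(x))=n\}.
\]

\begin{lemma}\label{moments}
For all sufficiently small $\eps$, all $n\ge2$ and all distinct $x,x'\in K_\eps$,
\[
P(x\in\cE_n)\ge\frac1{2n},\qquad P(x,x'\in\cE_n)\le\frac{C}{n^2|x-x'|}.
\]
\end{lemma}

\begin{proof}
By \eqref{logphi}, $\cL s\ge c/s$ in $U_\eps$, so $E\int_0^{\tau_n}s^{-1}\d t\le C\sqrt\eps$. Since $1+\ell\le C\sqrt\eps/s$ in $U_\eps$,
\begin{equation}\label{time}
E\int_0^{\tau_n}(1+\ell)\,\d t\le C\eps .
\end{equation}
Let $\psi_t=4\delta^{-2}|X_t-x|^2+t/\sqrt\eps$. Up to time $\tau_n$, the quantities $\psi$, $\cL\ell$ and $\Gamma(\ell,\psi)$ are bounded. Thus $\cL(\ell\psi)\le C\eps^{-1/2}(1+\ell)$, and \eqref{time} gives $E[(\ell\psi)_{\tau_n}]\le C\sqrt\eps$. Again by \eqref{time}, $E[\ell_{\tau_n}]\ge\log2-C\eps$. At time $\tau_n$ we have $\ell=n$, or $\ell=0$, or $\psi\ge1$. Therefore
\[
nP(x\in\cE_n)\ge E[\ell_{\tau_n}]-E[(\ell\psi)_{\tau_n}]\ge\log2-C\sqrt\eps\ge\tfrac12 .
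\]

For the second bound, consider the bounded martingale
\[
M_t=\ell(X_{t\wedge\tau_n})+\int_0^{t\wedge\tau_n}\Delta\phi(X_u)\,\d u+\sup_G|\Delta\phi| ,
\]
and its counterpart $M'$ for $x'$. Both are nonnegative, and $M_\infty\ge n$ when $x\in\cE_n$. Hence
\[
n^2P(x,x'\in\cE_n)\le E[M_\infty M'_\infty]=M_0M_0'+4E\int_0^{\tau_n(x)\wedge\tau_n(x')}\frac{v\cdot v'}{ss'}\,\d t .
\]
The claim follows from Lemma \ref{covariance}.
\end{proof}

\begin{lemma}\label{lower}
Almost surely, $\dim\cE(y,\delta)\ge d-1$.
\end{lemma}

\begin{proof}
We use the standard second moment and energy method. Let $\nu$ be normalized Lebesgue measure on $K_\eps$, and put $\mu_n=n\one_{\cE_n}\nu$. Since $K_\eps$ is a layer of thickness comparable to $\eps$ along a smooth hypersurface, $\nu(B_r(x))\le Cr^{d-1}$ uniformly in $\eps$. As $d\ge3$, this gives $\iint|x-x'|^{-1}\d\nu\,\d\nu\le C$. By Lemma \ref{moments} and the Paley--Zygmund inequality,
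\[
P\big(\mu_n(K_\eps)\ge1/4\big)\ge2p_0
\]
for some $p_0>0$ independent of $n$ and $\eps$.

Fix $0<\alpha<d-1$ and write $I_\alpha(\mu)=\iint|x-x'|^{-\alpha}\d\mu\,\d\mu$. By Lemma \ref{moments},
\[
E[I_\alpha(\mu_n)]\le C\iint|x-x'|^{-1-\alpha}\,\d\nu\,\d\nu<\infty .
\]
So for a large $L=L(\eps,\alpha)$, the event
\[
A_\eps=\{\mu_n(K_\eps)\ge1/4\text{ and }I_\alpha(\mu_n)\le L\text{ for infinitely many }n\}\in\cF_{\sqrt\eps}
\]
has probability at least $p_0$. The energy bound also bounds the total mass. On $A_\eps$, a subsequence of $(\mu_n)$ therefore converges weakly to a nonzero measure $\mu$ with $I_\alpha(\mu)\le L$. By Frostman's criterion \cite[Chapter 8]{Ma95}, the support of $\mu$ has dimension at least $\alpha$.

Each point $x$ of this support is a limit of points $x_k\in\cE_{n_k}$ with $n_k\to\infty$. We may assume that $\tau_{n_k}(x_k)\to t\le\sqrt\eps$. By Lemma \ref{extend}, $\phi(X_t(x))=0$, and the trajectory of $x$ stays in $\overline{B_\delta(y)}$ until time $t$. Thus $x\in\cE(y,\delta)$ as soon as $\sqrt\eps\le\delta$.

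By Blumenthal's law, the upper limit of the events $A_\eps$ along a sequence $\eps\to0$ has probability one. Hence $\dim\cE(y,\delta)\ge\alpha$ almost surely. Now let $\alpha\uparrow d-1$.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm2}}

(i) Cover $\partial G$ by finitely many balls for which Lemma \ref{local} holds. Suppose that $t_1=T(\gamma(u))<\infty$ for some $u$. Then $X_{t_1}(\gamma(u))$ lies in one of these balls, say $O$. By Lemma \ref{extend}, there are a rational time $t_0\ge0$ with $0<t_1-t_0<1$, and a closed rational interval $I\ni u$, with two properties: $T>t_0$ on $\gamma(I)$, and $X_t(\gamma(I))\subset O$ for $t_0\le t\le t_1$.

For the flow restarted at $t_0$, the regular curve $X_{t_0}\circ\gamma|_I$ then realizes the event of Lemma \ref{local}. For fixed $(O,t_0,I)$ this has probability zero, by conditioning on $\cF_{t_0}$. There are countably many such triples, so (i) follows.

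(ii) This step is an instance of \cite[Theorem 2.3]{Li94}; we give the short argument. Let $K\subset G$ be a closed disc and suppose that $t_1=\min_KT<\infty$. For $t<t_1$ the map $X_t$ is open near $K$. So the distance from $X_t(K)$ to $\partial G$ is attained on $X_t(\partial K)$. This distance tends to zero as $t\uparrow t_1$. By Lemma \ref{extend}, the circle $\partial K$ then meets $\cE$, which has probability zero by (i). Countably many discs cover $G$.

(iii) The Marstrand--Mattila theorem \cite[Chapter 9]{Ma95} states that a Borel subset of $\R^d$ of dimension greater than $d-1$ projects onto a set of positive $(d-1)$-dimensional measure in almost every hyperplane. Such a set therefore meets a family of lines of positive measure.

Let $K\subset G$ be a closed ball and let $t<\infty$. By (i) and Fubini's theorem, almost surely the compact set $K\cap\{T\le t\}$ is missed by almost every line. Its dimension is thus at most $d-1$. Taking a countable union gives $\dim\cE\le d-1$.

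The matching lower bound for $\cE(y,\delta)$ is Lemma \ref{lower}, applied along a sequence $\delta\to0$. A point of nonzero Gauss curvature always exists: take a point of $\overline G$ farthest from the origin. \qed

\section{Proof of Theorem \ref{thm3}}

We first check that, near a face point, $\phi_1$ agrees with a coefficient satisfying \ref{S}.

\begin{lemma}\label{model}
Let $y\in\partial B_{1/2}(c)$, with $c\in\omega$, be a face point. There are an open ball $O\ni y$ and a function $\tilde\phi$ satisfying \ref{S}, with $\{\tilde\phi>0\}=B_{1/2}(c)$, such that $\Ci\cap O=B_{1/2}(c)\cap O$ and $\phi_1=\tilde\phi$ on this set.
\end{lemma}

\begin{proof}
By local finiteness, near $y$ the cluster coincides with $B_{1/2}(c)$. There $\sd$ coincides, inside the cluster, with $\sd_c(x)=\frac12-|x-c|$, which is smooth across the sphere. For $|u|\le1/7$,
\[
\sd_c\big(x+\sd_c(x)u\big)=\sd_c(x)\,p(x,u),\qquad p(x,u)=1+\int_0^1u\cdot\nabla\sd_c\big(x+t\,\sd_c(x)u\big)\,\d t .
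\]
The function $p$ is smooth for $x$ in a full neighbourhood of $y$, with values in $[6/7,8/7]$. The integrands in \eqref{rho} are supported within distance $\sd(x)/7$ of $x$. A change of variables therefore gives
\[
\rho(x)=\sd_c(x)\,\frac{\int_{|u|\le1/7}p^{1-d}J(-8u/p)\,\d u}{\int_{|u|\le1/7}p^{-d}J(-8u/p)\,\d u}.
\]
The quotient is smooth and positive in a full neighbourhood of $y$. Also $\phi_1=\rho$ near $y$. Hence, in the cluster near $y$, $\phi_1$ equals $\frac14-|x-c|^2$ times a smooth positive function. Extending that function to a smooth positive function on $\R^d$ defines $\tilde\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Fix $\omega$, and cover the face points by countably many balls $O$ as in Lemma \ref{model}. For each such ball and each rational $t_0\ge0$, let $\tilde\cE_{O,t_0}$ be the exceptional set of the flow of $\tilde\phi$ started at time $t_0$.

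If $x\in\cE_{\rm face}$, its trajectory stays in one of the balls $O$ from some rational time $t_0<T(x)$ on. By \ref{F1} it is then a trajectory of $\tilde\phi$. Therefore
\[
\cE_{\rm face}\subset\bigcup_{O,\,t_0}X_{t_0}^{-1}\big(\tilde\cE_{O,t_0}\big).
\]
By Theorem \ref{thm2}, the right side is almost surely empty if $d=2$. If $d\ge3$ it has dimension at most $d-1$, because diffeomorphisms preserve Hausdorff dimension.

For the lower bound, let $d\ge3$. By Lemma \ref{boolean}, $\partial\Ci$ almost surely contains a piece of a Lipschitz hypersurface. The boundary points that are not face points lie in countably many intersections of two distinct spheres, so they form a set of dimension at most $d-2$. Hence a face point $y$ exists.

The sphere through $y$ has nonzero Gauss curvature. Choose $\delta$ with $\overline{B_\delta(y)}\subset O$. By \ref{F1} and Lemma \ref{extend}, the set $\cE(y,\delta)$ for $\tilde\phi$ is contained in $\cE_{\rm face}$. By Theorem \ref{thm2}(iii), it has dimension $d-1$.
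\end{proof}

\end{document}
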